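# Contextual Multinomial Logit Bandits without the Curvature Constant: The Minimax Regret Is $\sqrt T+(NT)^{4/9}+N/K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for linear contextual multinomial logit (MNL) bandits usually contain a curvature constant that is exponential in the parameter norm $B$. Zhang and Luo (2024) removed this constant and obtained regret of order $\sqrt{NT}$ for $N$ items and $T$ rounds. For adversarial contexts, they asked whether $\sqrt T$-regret without this constant can be achieved efficiently. We determine how far their bounds for the linear class can be improved. For assortments of size $K\le\min\{N/2,(NT)^{1/9}\}$, the minimax regret is
$$\min\big\{T,\ \sqrt T+(NT)^{4/9}+N/K\big\}$$
up to factors polynomial in the dimension $d$ and $\log(NT)$, once $d$ and $B$ exceed a polylogarithmic threshold. The lower bound uses i.i.d. contexts and unit rewards. The upper bound holds against an adaptive adversary, does not depend on $B$, and is attained in polynomial time, which answers their question. The exponent $4/9$ comes from the normalization that makes no-purchase the most likely outcome for every parameter. If this property is assumed only for the true parameter, we show that $\sqrt{NT}$ is optimal for constant $K$.

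## 1 Introduction

In a contextual MNL bandit, a seller shows each of $T$ customers at most $K$ out of $N$ items and observes which one, if any, is bought. In the most studied model, the logarithm of an item's value is linear in a $d$-dimensional feature, with an unknown parameter of norm at most $B$. Optimistic algorithms for this model have regret roughly $d\sqrt T+d^2\kappa$ (Lee and Oh, 2024, 2025). The curvature constant $\kappa$ can be exponential in $B$, so these bounds can be vacuous already for $B$ of order $\log T$.

Zhang and Luo (2024) avoided $\kappa$ by treating the linear model as a special case of general function approximation. Their linear class consists of the values $\exp(\theta^\top x-B)$, where the shift by $B$ keeps all values in $[0,1]$. In exchange for removing $\kappa$, each of their $\sqrt T$ bounds carries a factor $\sqrt N$. For adversarial contexts, their only $\sqrt T$ bound comes from an inefficient algorithm, and they left efficiency as an open question, even for small $K$. It was also unknown how much of the factor $\sqrt N$ is necessary.

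**Contributions.** We resolve both questions. Section 3 proves lower bounds with stochastic contexts, and Section 4 gives a polynomial-time algorithm that matches them with adversarial contexts and rewards. Table 1 compares the results with earlier work.

- **Three regimes.** For constant $K$ and polylogarithmic $d$, the optimal regret that is uniform in $B$ is $\sqrt T$ when $N\le T^{1/8}$. It is $(NT)^{4/9}$ when $T^{1/8}\le N\le T^{4/5}$, and $N$ when $T^{4/5}\le N\le T$ (Corollary 9). At $N=\sqrt T$, for example, the previous bound is $T^{3/4}$ and the optimal one is $T^{2/3}$.
- **Efficiency, with no dependence on $B$.** The algorithm runs in polynomial time for every $K$. Its regret does not contain even a factor $\log B$ (Theorem 8).
- **Two exponents that cannot be improved.** Dimension-free regret must be at least of order $T^{3/4}$ (Theorem 4). In the usual parametrization $\exp(\theta^\top x)$, regret of order $\sqrt{NT/K}$ is unavoidable even for logarithmic $d$ and $B$ (Theorem 10).

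**Table 1.** Regret for the linear class, without logarithmic factors. The first row also omits polynomial factors in $B$. The bounds of Zhang and Luo are those of their February 2024 version.

| Contexts and rewards | Regret | Source | Polynomial time? |
|---|---|---|---|
| Adversarial | $d\sqrt T+d^2\kappa$ | Lee and Oh (2024, 2025) | yes |
| Stochastic | $K^2\sqrt{dBNT}$ | Zhang and Luo (2024) | for constant $K$ |
| Adversarial | $(NKB)^{1/3}T^{5/6}$ | Zhang and Luo (2024) | yes |
| Adversarial | $K^2\sqrt{NB}\,T^{3/4}$ | Zhang and Luo (2024) | for constant $K$ |
| Adversarial | $K^{2.5}\sqrt{dNT}$ | Zhang and Luo (2024) | no |
| Adversarial | $d\sqrt T+d^{10/9}(NT)^{4/9}+d^2N/K+d^2K^4$ | **Theorem 8** | yes |
| Stochastic, lower bound | $\min\{T,\sqrt T+(NT)^{4/9}+N/K\}$ for $K\le (NT)^{1/9}$ | **Theorem 4** | |

**Related works.** MNL bandits go back to Rusmevichientong et al. (2010). Without contexts, the minimax regret is $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ (Agrawal et al., 2019; Chen and Wang, 2018). Bounds for the linear contextual model that involve $\kappa$ include those of Chen et al. (2020), Oh and Iyengar (2021), Perivier and Goyal (2022), and Lee and Oh (2024, 2025).

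The closest lower bounds concern logistic bandits, the case $K=1$. Dong et al. (2019) showed that with a steep link, regret can grow linearly for about $N$ rounds. Jun et al. (2021) proved a sample complexity lower bound that is polynomial in $\kappa$. Bakhtiari et al. (2025) showed that the eluder dimension of generalized linear models can be exponential in $B$.

Our $N/K$ term adapts the argument of Dong et al., and our $\sqrt T$ and $T^{3/4}$ terms adapt the classical constructions of Abe and Long (1999) and Chu et al. (2011). The new term $(NT)^{4/9}$ uses a trade-off known from apple tasting (Helmbold et al., 2000). Our main contribution is to find exactly how much of that trade-off the linear class can express. We credit algorithmic ingredients where they are used.

## 2 Notations and Preliminary

**Notations.** Let $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For a vector $v$ and an index set $S$, write $v(S)=\sum_{i\in S}v_i$. We assume $N,T\ge2$. Unless stated otherwise, $\tilde O$ hides only powers of $\log(NT)$.

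Let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $K$, where $K\le N$. The *linear class* consists of the value functions
$$v_\theta(x)=\exp(\theta^\top x-B),\qquad \|\theta\|\le B,\quad x\in\mathbb B .$$
In round $t$, the learner sees features $x_{t,1},\dots,x_{t,N}\in\mathbb B$ and rewards $r_t\in[0,1]^N$, which may depend on the past. The true values are $v^\star_{t,i}=v_{\theta^\star}(x_{t,i})$ for an unknown $\theta^\star$. The no-purchase option has $v^\star_{t,0}=1$.

The learner offers $S_t\in\mathcal S$ and observes $i_t\in S_t\cup\{0\}$, which equals $i$ with probability $\mu^\star_{t,i}=v^\star_{t,i}/(1+v_t^\star(S_t))$. We write $\mu_t(\theta)$ for the corresponding distribution under $\theta$. Suppressing the reward vector of the round, define
$$R(S,v)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad \Phi(v)=\max_{S\in\mathcal S}R(S,v),\qquad \mathbf{Reg}=\mathbb E\sum_{t=1}^T\big(\Phi(v_t^\star)-R(S_t,v_t^\star)\big).$$

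The following facts are standard; for (c), see Agrawal et al. (2019). They remain true when some items are deleted.

**Lemma 1.** For nonnegative vectors $v,v'$, $S\in\mathcal S$ and $z\in\mathbb R$,
$$(1+v(S))\,(R(S,v)-z)=\sum_{i\in S}v_i(r_i-z)-z. \tag{1}$$
Moreover:

(a) $|R(S,v)-R(S,v')|\le\sum_{i\in S}|v_i-v_i'|\,/\,(1+v(S))$.

(b) $\sum_{i\in S}v_i(r_i-\Phi(v))_+\le\Phi(v)$.

(c) If $v\le v'$ coordinatewise, then $\Phi(v)\le\Phi(v')$.

Both of our main bounds rest on the observation that the linear class is a class of Gaussian bumps whose width does not depend on $B$.

**Lemma 2.** (a) There are maps $\phi,\psi$ into $\mathbb R^{d+2}$ such that $v_\theta(x)=\exp(-\|\phi(\theta)-\psi(x)\|^2)$ for all $\|\theta\|\le B$ and $x\in\mathbb B$.

(b) Conversely, let $A>0$ and $B\ge5(A+1)^2$. For $p,y\in\mathbb R^{d-1}$ with $\|p\|^2=A$ and $\|y\|^2\le4A$, and for $s\in[1,2]$, there are a parameter $\theta(p)$ of norm $B$ and a feature $x(y,s)\in\mathbb B$ such that
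$$v_{\theta(p)}(x(y,s))=\exp(-s-\|p-y\|^2).$$

## 3 Lower Bounds with Stochastic Contexts and Rewards

Throughout this section, $N\ge2K$ and all rewards equal $1$. We first describe a hard family of value functions and then fit it into the linear class.

Let $n=\lfloor N/K\rfloor-1$. Form $n$ groups of $K$ *risky* items, and call the remaining items, at least $K$ in number, *safe*. In each round, one of $m$ contexts is drawn uniformly at random. An *$(m,\alpha,\zeta)$-haystack* contains, for each $(j,g)\in[m]\times[n]$, a value function with these properties:

- Safe items have value $\alpha/2$ in every context.
- The items of group $g$ have value $\alpha$ in context $j$. We call them *needles*.
- In all other cases, risky items have value at most $\zeta$. We call them *hay*.

**Lemma 3.** Suppose that $\alpha\le1/K$ and $\Lambda:=\min\{\alpha/\zeta,\ mn,\ \alpha KT/m\}\ge32$. Then every algorithm has $\mathbf{Reg}\ge2^{-10}\Lambda$ on some member of any $(m,\alpha,\zeta)$-haystack.

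The three terms are the costs of three strategies. The learner can offer hay until some of it is bought, search all $mn$ groups for the needles, or give up on the needles. Balancing the last two over $m$ gives $\sqrt{\alpha NT}$.

The first term is where the class matters. In the picture of Lemma 2, put the safe items at the origin. Put the candidate parameters $p$ at distance $\sqrt A$ in nearly orthogonal directions, and put the needles of $p$ at $2p$. Safe items and needles then have value about $\alpha=e^{-A}$. Hay lies at squared distance about $5A$ from the true parameter, so $\zeta\approx\alpha^5$. The regret is therefore at least of order
$$\min\{\alpha^{-4},\sqrt{\alpha NT}\},$$
which equals $(NT)^{4/9}$ at $\alpha=(NT)^{-1/9}$. Two simpler constructions give the remaining terms of the next theorem; see Appendix B.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds whenever $N\ge2K$, $d\ge C\log^3(NT)$ and $B\ge C\log^2(NT)$. For every algorithm, there is an instance of the linear class with i.i.d. contexts and unit rewards on which
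$$\mathbf{Reg}\ge c\min\Big\{T,\ \min\{\sqrt{dT},T^{3/4}\}+\min\big\{(NT)^{4/9},\sqrt{NT/K}\big\}+\frac NK\Big\}.$$

## 4 A Matching Algorithm for Adversarial Contexts and Rewards

The construction suggests treating items differently above and below a value threshold $a\approx(NT)^{-1/9}$. Below the threshold we explore at random, at a total cost of about $\sqrt{aNT}$. Above it we use optimism, and we show that its failures cost about $a^{-4}$.

### 4.1 Localization and Confidence Sets

The algorithm first offers uniformly random $K$-sets until a purchase occurs. Let $x^\circ$ be the feature of the purchased item, let $L=1+\log(NT^2)$, and define
$$\Theta=\{\theta:\|\theta\|\le B,\ v_\theta(x^\circ)\ge e^{-L}\},\qquad \mathcal X^\circ=\{x\in\mathbb B:\max_{\theta\in\Theta}v_\theta(x)\ge e^{-L}\}. \tag{2}$$
With high probability $\theta^\star\in\Theta$, and then items outside $\mathcal X^\circ$ have negligible value. By Lemma 2(a), all log-values on $\Theta\times\mathcal X^\circ$ lie in an interval of length $D=9L$. This step removes $B$ from the problem.

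Number the subsequent rounds $t=1,2,\dots$, and let $\mathcal L_t(\theta)=-\sum_{s\le t}\log\mu_{s,i_s}(\theta)$. Let $\hat{\mathcal L}_t$ be any number between $\min_\Theta\mathcal L_t$ and $\min_\Theta\mathcal L_t+1$. Set
$$\beta=2d\log(1+2DT)+2\log T+4,\qquad\Gamma=100D^2\beta d\log(1+T).$$
We use likelihood-based confidence sets, as in Abeille et al. (2021) and Lee and Oh (2025):
$$\mathcal C_t=\{\theta\in\Theta:\ \mathcal L_s(\theta)\le\hat{\mathcal L}_s+\beta+1\text{ for all }s<t\}.$$
These sets are convex and nested. Let $\underline v_{t,i}$ and $\overline v_{t,i}$ be the minimum and maximum of $v_\theta(x_{t,i})$ over $\mathcal C_t$. For the analysis, define
$$w_{t,i}=\max_{\theta\in\mathcal C_t}|(\theta-\theta^\star)^\top x_{t,i}|,\qquad I_t(S)=\frac{\sum_{i\in S}v^\star_{t,i}w_{t,i}^2}{(1+v_t^\star(S))^2},\qquad H_t^2(\theta)=\sum_{i\in S_t\cup\{0\}}\Big(\sqrt{\mu_{t,i}(\theta)}-\sqrt{\mu^\star_{t,i}}\Big)^2 .$$
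Call item $i$ *wide* in round $t$ if $w_{t,i}>\log2$. Call round $t$ *valid* if
$$\sum_{s\le t'}H_s^2(\theta)\le\mathcal L_{t'}(\theta)-\mathcal L_{t'}(\theta^\star)+\beta\qquad\text{for all }t'<t\text{ and }\theta\in\Theta. \tag{3}$$
The valid rounds form an initial segment, and the validity of round $t$ is determined before $S_t$ is drawn.

**Lemma 5.** Let $\Theta$ be any compact convex set containing $\theta^\star$, and let $\mathcal X^\circ$ be any compact set spanning $\mathbb R^d$. Suppose that $D\ge1$ and $|(\theta-\theta')^\top x|\le D$ for all $\theta,\theta'\in\Theta$ and $x\in\mathcal X^\circ$. Suppose also that all offered features lie in $\mathcal X^\circ$. Then all rounds are valid with probability at least $1-1/T$. With $t$ ranging over valid rounds, the following always hold.

(a) $\theta^\star\in\mathcal C_t$, and $\sum_{s<t}H_s^2(\theta)\le3\beta$ for all $\theta\in\mathcal C_t$.

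(b) $\sum_tI_t(S_t)\le2\Gamma$.

(c) For any sets $W_t\subseteq S_t$ of wide items, $\sum_t\min\{\mu^\star_{t,0},\mu^\star_t(W_t)\}\le9\Gamma$.

Since $0\le v^\star_{t,i}-\underline v_{t,i}\le v^\star_{t,i}w_{t,i}$, part (b) controls the error of the *lower* confidence bounds without $\kappa$. They will play the role of an online regression oracle. The upper confidence bounds have no such guarantee, because an offered item whose true value is tiny yields almost no curvature.

### 4.2 Efficient Exploration below the Threshold

Let $\eta=1/(2NT)$. A *rounding* of a number $h\in[0,1]$ is a multiple $\hat h$ of $\eta/2$ with $h\le\hat h\le\min\{1,h+\eta\}$. Vectors are rounded coordinatewise.

**Lemma 6.** Consider at most $N$ items, a rounding $\hat h$ of a vector $h$ with entries in $[0,1]$, and $\varepsilon\ge1/T$. From $\hat h$ and $r$ one can compute, in time $\mathrm{poly}(N,T)$, a distribution $q$ over assortments such that, for every vector $\delta\ge0$,
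$$\mathbb E_{S\sim q}[\Phi(h)-R(S,h)]\le2\varepsilon, \tag{4}$$
$$\Phi(h+\delta)-\Phi(h)\le2\varepsilon+\frac N{2\varepsilon}\,\mathbb E_{S\sim q}\left[\frac{\sum_{i\in S}\delta_i^2}{(1+h(S))^2}\right]. \tag{5}$$

This is a version of the low-regret-high-dispersion property of Zhang and Luo (2024). The weights $(1+h(S))^{-2}$ avoid their factors of $K$. The computation combines gap reweighting (Zhu et al., 2022), coordinate ascent in the style of Agarwal et al. (2014), and a knapsack recursion.

### 4.3 Optimism above the Threshold

Optimism fails when some $\theta_j$ in the confidence set promises a large value for an item $x_j$ that then does not sell. Later parameters in the confidence set must give small values to most such items. The next lemma, which is the key to the upper bound, limits how long this can continue once all parameters agree that a single *anchor* item is valuable.

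**Lemma 7.** Let $(\theta_j,x_j,\lambda_j)$ be a finite sequence with $\|\theta_j\|\le B$, $x_j\in\mathbb B$ and $\lambda_j>0$. Suppose that for some $x^\dagger\in\mathbb B$, $b\in(0,1]$ and $G>0$, and for every $k$,
$$v_{\theta_k}(x^\dagger)\ge b,\qquad v_{\theta_k}(x_k)\ge b,\qquad\sum_{j\le k}\lambda_j\frac{v_{\theta_k}(x_j)}{v_{\theta_j}(x_j)}\le G .$$
Then $\sum_j\lambda_j\le128\,G\,b^{-4}$.

The quantity bounded here resembles the eluder dimension (Russo and Van Roy, 2013) and the fragility dimension (Dong et al., 2019), but the bound involves neither $d$ nor $B$. The hypothesis constrains only pairs with $j\le k$. So even an adversary who exploits the order of the contexts cannot beat the exponent $4$ of the symmetric construction in Section 3.

### 4.4 The Algorithm and Its Regret

Set
$$a=\min\Big\{\frac1K,\Big(\frac{d^2}{NT}\Big)^{1/9}\Big\},\qquad\varepsilon=\sqrt{\frac{aN\Gamma}T},\qquad\gamma=\min\Big\{\frac12,\frac\varepsilon{Ka}\Big\}.$$

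> **Algorithm 1: Anchored optimism with exploration of light items**
>
> *Warm-up.* Offer uniformly random $K$-sets until the first purchase, and define $\Theta$ and $\mathcal X^\circ$ by (2).
>
> In each later round $t$:
>
> 1. Delete the items whose features are outside $\mathcal X^\circ$. If none remain, offer any assortment and leave the round out of the data and the numbering.
> 2. Compute roundings of $\underline v_{t,i}$ and $\overline v_{t,i}$ for the remaining items.
> 3. Call the round *anchored* if some rounded lower bound, in this or an earlier round, is at least $a$.
> 4. Call item $i$ *heavy* if the round is anchored and its rounded upper bound is at least $a$. Otherwise call it *light*. Let $h_{t,i}=\overline v_{t,i}$ for heavy items and $h_{t,i}=\underline v_{t,i}$ for light items.
> 5. Compute $q_t$ by applying Lemma 6 to the rounding of $h_t$.
> 6. In an anchored round, draw $S_t\sim q_t$. In an unanchored round, draw $S_t\sim q_t$ with probability $1-\gamma$ and *scout* with probability $\gamma$.
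>
> *Scouting.* Draw $k$ uniformly from the powers of two in $[1,K]$. Draw a uniform $k$-subset of $[N]$ and offer its undeleted items. If there are none, offer any undeleted singleton.

A step can be undefined, or exceed its polynomial time budget, only on a failure event of the analysis. In that case the algorithm plays arbitrarily from then on.

**Theorem 8.** For the linear class with any $B>0$, and for adaptively chosen contexts and rewards, Algorithm 1 ensures
$$\mathbf{Reg}=\tilde O\Big(d\sqrt T+d^{10/9}(NT)^{4/9}+\frac{d^2N}K+d^2K^4\Big).$$
It uses $\mathrm{poly}(d,N,T,\log(2+B))$ arithmetic operations.

If $K\le(NT)^{1/9}$, then $K^4\le(NT)^{4/9}\le\sqrt{NT/K}$. Theorems 4 and 8 therefore give the following.

**Corollary 9.** Under the conditions of Theorem 4, if $K\le(NT)^{1/9}$, the minimax regret for the linear class is
$$\min\{T,\ \sqrt T+(NT)^{4/9}+N/K\}$$
up to a factor $\tilde O(d^2)$. This holds for both stochastic and adversarial contexts and rewards, and for both polynomial-time and unrestricted learners.

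Finally, consider the *unshifted model*. Here $v_\theta(x)=\exp(\theta^\top x)$ with $\|\theta\|\le B$ and $x\in\mathbb B$, and only the true values are promised to be at most $1$. Lemma 2(a) no longer applies, and the full factor $\sqrt N$ becomes necessary.

**Theorem 10.** There are absolute constants $c,C>0$ such that the following hold in the unshifted model.

(a) If $N\ge2K$, $T\ge\max\{C,N/K\}$ and $d,B\ge C\log(NT)$, then every algorithm has $\mathbf{Reg}\ge c\sqrt{NT/K}$ on some instance with i.i.d. contexts and unit rewards.

(b) A polynomial-time algorithm ensures $\mathbf{Reg}\le Cd(1+B)K\sqrt{NT}\,\log((2+B)T)$ for adaptively chosen contexts and rewards.

Our bounds do not determine the exact power of $d$, and for large $d$ the bounds of Zhang and Luo can be smaller than Theorem 8. We also make no optimality claim for $K>(NT)^{1/9}$, or for $d$ and $B$ below the thresholds of Theorem 4.

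## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. Operations Research, 2019.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! NeurIPS, 2025. arXiv:2601.09825.
- X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. Operations Research Letters, 2018.
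- X. Chen, Y. Wang, and Y. Zhou. Dynamic assortment optimization with changing contextual information. JMLR, 2020.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- D. Helmbold, N. Littlestone, and P. Long. Apple tasting. Information and Computation, 2000.
- K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. ICML, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.
- J. Lee and M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. NeurIPS, 2024.
- J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. ICML, 2025.
- M. Oh and G. Iyengar. Multinomial logit contextual bandits: Provable optimality and practicality. AAAI, 2021.
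- N. Perivier and V. Goyal. Dynamic pricing and assortment under a contextual MNL demand. NeurIPS, 2022.
- P. Rusmevichientong, Z.-J. Shen, and D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. Operations Research, 2010.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- M. Zhang and H. Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126, 2024.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.
- Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

## A Omitted Details in Section 2

**Proof of Lemma 1.** Identity (1) is a rearrangement of the definition of $R$.

For (a), put $z=R(S,v')$ and subtract (1) for $v'$ from (1) for $v$. This gives
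$$(1+v(S))(R(S,v)-z)=\sum_{i\in S}(v_i-v_i')(r_i-z),$$
and $|r_i-z|\le1$.

For (b) and (c), put $z=\Phi(v)$ and $S'=\{i\in S:r_i>z\}$. Part (b) is trivial if $S'$ is empty, and otherwise follows from (1) applied to $S'$.

For (c), we may assume $z>0$. Take $S$ optimal for $v$. By (1),
$$\sum_{i\in S'}v_i'(r_i-z)\ge\sum_{i\in S}v_i(r_i-z)=z.$$
Hence $S'$ is nonempty and $R(S',v')\ge z$. ∎

**Proof of Lemma 2.** For (a), take
$$\phi(\theta)=\sqrt{B/2}\,\big(\theta/B,\sqrt{1-\|\theta/B\|^2},0\big),\qquad\psi(x)=\sqrt{B/2}\,\big(x,0,\sqrt{1-\|x\|^2}\big).$$
Then $\|\phi(\theta)-\psi(x)\|^2=B-\theta^\top x$.

For (b), write $Y=\|y\|^2$ and $Z=B-A-Y$, so that $Z\ge5A^2+5$. Take
$$\theta(p)=\big(\sqrt{B^2-2BA},\ \sqrt{2B}\,p\big),\qquad x(y,s)=\Big(\frac{Z-s}{\sqrt{B^2-2BA}},\ \sqrt{2/B}\,y\Big).$$
Then $\|\theta(p)\|=B$ and $\theta(p)^\top x(y,s)-B=-s-\|p-y\|^2$. The condition $\|x(y,s)\|\le1$ is equivalent to
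$$(Z-s)^2\le(B-2A)(B-2Y)=Z^2-(A-Y)^2.$$
It holds because $(Z-s)^2\le(Z-1)^2$ and $(A-Y)^2\le9A^2\le2Z-1$. ∎

## B Omitted Details in Section 3

With unit rewards, $R(S,v)=v(S)/(1+v(S))$. So if the optimal total value $V$ is at most $1$, the regret of offering $S$ is at least $(V-v(S))/4$.

### B.1 Proof of Lemma 3

In a haystack, the optimal total value is at most $K\alpha\le1$, and $\zeta\le\alpha/4$. This gives two lower bounds on the regret of a round.

- In any context, it is at least $\alpha/16$ times the number of hay items offered.
- In the context that contains the needles, it is at least $\frac\alpha8(K-\text{number of needles offered})$.

Consider a *reference run* of the algorithm, in which safe items have value $\alpha/2$ and risky items have value $0$. Let $M=\frac18\min\{1/\zeta,mn/\alpha\}$. Count one risky offer for each risky item in each offered assortment. Let $\tau$ be the first round in which the cumulative count exceeds $M$, and let $\tau=T$ if there is no such round. Let $Z$ be the count through round $\tau$. Let $Z_{j,g}$ be the part of it due to group $g$ in context $j$.

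Draw the true index $(j^\star,g^\star)$ uniformly and independently of the reference run. Couple the true run to the reference run by using the same contexts and internal randomness. While the histories agree, let the true customer buy each offered risky item with its true probability, and otherwise copy the reference purchase. This is a valid coupling, because the true choice distribution conditioned on no risky purchase is the reference distribution.

Consider four bad events.

1. A risky item is bought before round $\tau$. There are at most $M$ risky offers before $\tau$, so this has probability at most $M\zeta+\alpha M/(mn)\le1/4$.
2. $Z_{j^\star,g^\star}>Z/2$. At most one index has this property, so the probability is at most $1/(mn)\le1/32$.
3. $Z\le M$ and $Z_{j^\star,g^\star}>1/\alpha$. By Markov's inequality, the probability is at most $\alpha M/(mn)\le1/8$.
4. Context $j^\star$ occurs fewer than $T/(2m)$ times. Since $T/m\ge\alpha KT/m\ge32$, Chebyshev's inequality bounds the probability by $4m/T\le1/8$.

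With probability at least $1/4$, none of these occurs. The two runs then offer the same assortments through round $\tau$.

If $Z>M$, there are at least $M/2$ offers of hay, and the regret is at least $\alpha M/32\ge\Lambda/256$. If $Z\le M$, then $\tau=T$, and the regret is at least
$$\frac\alpha8\Big(\frac{KT}{2m}-\frac1\alpha\Big)\ge\frac18\Big(\frac\Lambda2-1\Big)\ge\frac\Lambda{32}.$$
The expected regret, averaged over the index, is thus at least $2^{-10}\Lambda$. ∎

### B.2 Proof of Theorem 4

It suffices to prove a separate lower bound for each of the three summands, truncated at $T$.

We use the standard fact that in dimension at least $4\delta^{-2}\log k$ there are $k$ unit vectors with pairwise inner products at most $\delta$. It follows from Hoeffding's inequality and a union bound for random sign vectors. Below, $1\le A=O(\log(NT))$, $\delta=1/(4A)$ and $k\le2NT$. For large $C$, such vectors therefore exist in $\mathbb R^{d-1}$, and Lemma 2(b) applies.

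**The term $N/K$.** Let $A=1+\log N$. Take unit vectors $u_1,\dots,u_N$ as above and put $p_i=\sqrt A\,u_i$. Use a single context, in which item $i$ has feature $x(p_i,1)$. Let $\theta^\star=\theta(p_{i^\star})$ for a uniform $i^\star$.

Item $i^\star$ has value $1/e$, and every other item has value at most $e^{-2A}=(eN)^{-2}$. Any assortment without $i^\star$ therefore has regret at least $1/5$.

Let $T_0=\min\{T,\lceil N/(8K)\rceil\}$, and consider the run in which nothing is ever bought. It offers $i^\star$ within $T_0$ rounds with probability at most $KT_0/N\le5/8$. If it does not, the true run sees a purchase before round $T_0$ with probability at most $(T_0-1)K/N\le1/8$. Hence the average regret is at least $T_0/20$.

**The term $\min\{\sqrt{dT},T^{3/4}\}$.** Put
$$m=\min\{d-1,\lfloor\sqrt T\rfloor\},\qquad A=1+\log K,\qquad y_0=\frac m{8\sqrt{AT}}\le\frac18 .$$
Let $\theta^\star=\theta(\sqrt{A/m}\,\sigma)$ for a uniform $\sigma\in\{\pm1\}^m$, padded with zeros. Contexts $j\in[m]$ are uniform. In context $j$, the first $K$ items have feature $x(y_0e_j,1)$ and the others have feature $x(-y_0e_j,1)$, where $e_j$ is the $j$th basis vector. Their values are $be^{\sigma_j\rho}$ and $be^{-\sigma_j\rho}$ respectively, with $b=e^{-2-y_0^2}/K$ and $\rho=\frac14\sqrt{m/T}$.

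Interpret an assortment as the guess $\sigma_j=+1$ if it contains more than $K/2$ of the first $K$ items, and as the guess $-1$ otherwise. A wrong guess costs at least $Kb\rho/4\ge\rho/32$.

Flipping $\sigma_j$ changes log-values only in context $j$, and by at most $2\rho$. By Hoeffding's lemma, the KL divergence of one such observation is at most $(4\rho)^2/8$. The KL divergence between the two histories is thus at most $2\rho^2T/m=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Each guess is therefore wrong with probability at least $3/8$. The average regret is $\Omega(\rho T)=\Omega(\sqrt{mT})$.

**The term $\Lambda_0=\min\{(NT)^{4/9},\sqrt{NT/K}\}$.** By the two previous bounds, we may assume $\Lambda_0\ge N/K$ and $\Lambda_0\ge64e^2$. Let $a_0=\min\{(NT)^{-1/9},1/K\}$, so that $\Lambda_0=\sqrt{a_0NT}$. Put $A=1+\log(1/a_0)$ and $m=\lceil\Lambda_0K/N\rceil\le2\Lambda_0K/N$. Since $N/(3K)\le n\le N/K$, we have $\Lambda_0/3\le mn\le2\Lambda_0$.

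Take $mn$ unit vectors $u_{j,g}$ as above and put $p_{j,g}=\sqrt A\,u_{j,g}$. Safe items have feature $x(0,1+\log2)$. In context $j$, the items of group $g$ have feature $x(2p_{j,g},1)$.

Under $\theta(p_{j,g})$, needles have value $\alpha=e^{-1-A}\le1/K$, and safe items have value $\alpha/2$. Distinct points $p,p'$ of the family satisfy $\|p-2p'\|^2\ge5A-1$, so hay has value at most $\zeta=e^{-5A}$. This is a haystack with
$$\frac\alpha\zeta\ge a_0^{-4}\ge\Lambda_0,\qquad mn\ge\frac{\Lambda_0}3,\qquad\frac{\alpha KT}m\ge\frac{a_0NT}{2e^2\Lambda_0}=\frac{\Lambda_0}{2e^2}.$$
Lemma 3 gives regret $\Omega(\Lambda_0)$. ∎

## C Omitted Details in Section 4

### C.1 Proof of Lemma 5

**Validity.** We use the standard exponential inequality for likelihoods (see Zhang, 2006). For fixed $\theta$, the conditional expectation of $\sqrt{\mu_{t,i_t}(\theta)/\mu^\star_{t,i_t}}$ is $1-H_t^2(\theta)/2$. Therefore
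$$\exp\Big(\tfrac12\Big[\sum_{s\le t}H_s^2(\theta)-\mathcal L_t(\theta)+\mathcal L_t(\theta^\star)\Big]\Big)$$
is a nonnegative supermartingale that starts at $1$.

In the norm $\max_{x\in\mathcal X^\circ}|\theta^\top x|$, the set $\Theta$ has diameter at most $D$. It thus has a $1/T$-net of size at most $(1+2DT)^d$. By Ville's inequality, with probability at least $1-1/T$, the bracket is at most $\beta-4$ for all times and all net points.

Moving to the nearest net point changes each log-probability by at most $2/T$. It therefore changes each $H_s^2=2-2\sum_i\sqrt{\mu_{s,i}(\theta)\mu^\star_{s,i}}$ by at most $2/T$. This proves (3) for all rounds.

**Part (a).** By (3), for $s<t$,
$$\mathcal L_s(\theta^\star)\le\min_\Theta\mathcal L_s+\beta\le\hat{\mathcal L}_s+\beta. \tag{6}$$
So $\theta^\star\in\mathcal C_t$. Any $\theta\in\mathcal C_t$ has $\mathcal L_{t-1}(\theta)\le\mathcal L_{t-1}(\theta^\star)+\beta+2$. Hence (3) gives $\sum_{s<t}H_s^2(\theta)\le2\beta+2\le3\beta$.

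**Parts (b) and (c).** Put $x_{s,0}=0$. Let $\bar x_s$ and $\Sigma_s$ be the mean and covariance of $x_{s,i}$ for $i\sim\mu_s^\star$.

For $\theta\in\Theta$, let $\xi_i=(\theta-\theta^\star)^\top x_{s,i}$. Then $\log(\mu_{s,i}(\theta)/\mu^\star_{s,i})=\xi_i-c$ for some $c\in[-D,D]$. Using $|e^y-1|\ge|y|/(1+|y|)$,
$$H_s^2(\theta)=\sum_i\mu^\star_{s,i}\big(e^{(\xi_i-c)/2}-1\big)^2\ge\frac{\sum_i\mu^\star_{s,i}(\xi_i-c)^2}{16D^2}\ge\frac{\|\theta-\theta^\star\|_{\Sigma_s}^2}{16D^2}.$$

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution on $\mathcal X^\circ$ for which $Q=d\,\mathbb E[xx^\top]$ is invertible and $x^\top Q^{-1}x\le1$ on $\mathcal X^\circ$. Let $V_t=Q+\sum_{s<t}\Sigma_s$. By (a), every $\theta\in\mathcal C_t$ satisfies
$$\|\theta-\theta^\star\|_{V_t}^2\le dD^2+48D^2\beta\le49D^2\beta .$$

We now apply the elliptical potential argument (Abbasi-Yadkori et al., 2011). We have $\Sigma_t\preceq Q$ and $\operatorname{tr}(V_t^{-1}\Sigma_t)\le1$. Also $\det V_{t+1}\ge(1+\operatorname{tr}(V_t^{-1}\Sigma_t))\det V_t$. It follows that $\sum_t\operatorname{tr}(V_t^{-1}\Sigma_t)\le2d\log(1+T)$. With $\omega_{t,i}=7D\sqrt\beta\,\|x_{t,i}-\bar x_t\|_{V_t^{-1}}$, we obtain
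$$\sum_t\sum_{i\in S_t\cup\{0\}}\mu^\star_{t,i}\omega_{t,i}^2\le\Gamma,\qquad w_{t,i}\le\omega_{t,i}+\omega_{t,0}.$$

Part (b) follows from
$$I_t(S_t)=\mu^\star_{t,0}\sum_{i\in S_t}\mu^\star_{t,i}w_{t,i}^2\le2\sum_{i\in S_t\cup\{0\}}\mu^\star_{t,i}\omega_{t,i}^2.$$
For (c), note that $\log2>2/3$. In each round, either $\omega_{t,0}>1/3$ or every wide item has $\omega_{t,i}>1/3$. In both cases the minimum in (c) is at most $9\sum_i\mu^\star_{t,i}\omega_{t,i}^2$. ∎

### C.2 Proof of Lemma 6

Define
$$\hat\Delta(S)=\Phi(\hat h)-R(S,\hat h),\qquad c(S)=1+\frac{\hat\Delta(S)}\varepsilon,\qquad z_i(S)=\frac{\mathbf 1[i\in S]}{c(S)(1+\hat h(S))^2}.$$
For a distribution $\pi$ over assortments, let $z_i(\pi)=\mathbb E_{S\sim\pi}z_i(S)$. We first find $\pi$ such that
$$Y(S):=\sum_i\frac{z_i(S)}{z_i(\pi)}\le2N\qquad\text{for all }S. \tag{7}$$

**Finding $\pi$.** Start from the uniform distribution on singletons, for which $z_i(\pi)\ge1/(8NT)$. While some $S$ violates (7), add mass $1/Y(S)$ to $S$ and renormalize. The potential $\sum_i\log z_i(\pi)$ is never positive. Each step increases it by at least
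$$\sum_i\log\Big(1+\frac{z_i(S)}{Y(S)z_i(\pi)}\Big)-\frac N{Y(S)}\ge\log2-\frac12>\frac16 .$$
So the procedure stops within $6N\log(8NT)$ steps.

A set $S$ violates (7) exactly when $c(S)Y(S)-2Nc(S)>0$. Once the total $\hat h(S)$ is fixed, this expression is affine in the indicator vector of $S$. The total takes at most $2K/\eta+1$ values. Dynamic programming over the item index, the cardinality and the total therefore finds a violating set, or shows that none exists, in time $\mathrm{poly}(N,T)$. The same recursion computes $\Phi(\hat h)$ and a maximizer.

**Defining $q$.** Give each $S$ mass $\pi(S)/c(S)$, and add the remaining mass to a maximizer of $R(\cdot,\hat h)$. Then $\mathbb E_q\hat\Delta\le\varepsilon$. By Lemma 1(a), $|R(S,h)-R(S,\hat h)|\le K\eta\le\varepsilon/2$ for all $S$. This proves (4).

For any $S$, Lemma 1(a), the AM–GM inequality and (7) give
$$\begin{aligned}
R(S,\hat h+\delta)-R(S,\hat h)&\le\frac{\delta(S)}{1+\hat h(S)}\le\frac\varepsilon{2N}c(S)Y(S)+\frac N{2\varepsilon}\sum_iz_i(\pi)\delta_i^2\\
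&\le\varepsilon+\hat\Delta(S)+\frac N{2\varepsilon}\sum_iz_i(\pi)\delta_i^2 .
\end{aligned}$$
Thus $\Phi(\hat h+\delta)\le\Phi(\hat h)+\varepsilon+\frac N{2\varepsilon}\sum_iz_i(\pi)\delta_i^2$. To deduce (5), use $\Phi(h+\delta)\le\Phi(\hat h+\delta)$, $\Phi(\hat h)\le\Phi(h)+\varepsilon/2$, and
$$z_i(\pi)\le\mathbb E_{S\sim q}\left[\frac{\mathbf 1[i\in S]}{(1+h(S))^2}\right].\qquad∎$$

### C.3 Proof of Lemma 7

Let $A=\log(1/b)$, $p_j=\phi(\theta_j)-\psi(x^\dagger)$ and $f_j=\psi(x_j)-\phi(\theta_j)$. By Lemma 2(a), $\|p_j\|^2\le A$ and $\|f_j\|^2\le A$. Also,
$$\frac{v_{\theta_k}(x_j)}{v_{\theta_j}(x_j)}=e^{-g(j,k)},\qquad g(j,k)=2\langle f_j,p_j-p_k\rangle+\|p_j-p_k\|^2 .$$

Let $\ell=\sum_j\lambda_j$. Split $[0,\ell)$ into consecutive intervals of lengths $\lambda_1,\lambda_2,\dots$, and regard $p$, $f$ and $g$ as step functions. For an interval $\mathcal I$, let $\sigma(\mathcal I)=\mathbb E\|p_s-\mathbb Ep_s\|^2$, where $s$ is uniform on $\mathcal I$. Then $0\le\sigma(\mathcal I)\le A$.

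Among the intervals obtained from $[0,\ell)$ by repeated halving, choose $\mathcal I$ to maximize $\log|\mathcal I|-\sigma(\mathcal I)$. A maximizer exists because $\sigma$ is bounded. Write $\sigma=\sigma(\mathcal I)$. Let $\mathcal I_-$ and $\mathcal I_+$ be the left and right halves, with variances $\sigma_-$ and $\sigma_+$. Let $\nu$ be the squared distance between the means of $p$ on the two halves.

Maximality gives $\sigma_\pm\ge\sigma-\log2$. Since $\sigma=(\sigma_-+\sigma_+)/2+\nu/4$, it follows that $\nu\le4\log2$.

Let $s\in\mathcal I_-$ and $t\in\mathcal I_+$ be independent and uniform. Then
$$\mathbb E\,2\langle f_s,p_s-p_t\rangle=\mathbb E\,2\langle f_s,p_s-\mathbb Ep_t\rangle\le A+\mathbb E\|p_s-\mathbb Ep_t\|^2=A+\sigma_-+\nu,$$
$$\mathbb E\|p_s-p_t\|^2=\sigma_-+\sigma_++\nu=2\sigma+\nu/2 .$$
Adding these and using $\sigma_-,\sigma\le A$ gives $\mathbb Eg(s,t)\le3A+\sigma+6\log2$.

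The hypothesis implies $\int_{\mathcal I_-}e^{-g(s,t)}\,ds\le G$ for every $t\in\mathcal I_+$. By Jensen's inequality, $\frac12|\mathcal I|e^{-\mathbb Eg(s,t)}\le G$. Comparing $\mathcal I$ with $[0,\ell)$, we conclude that
$$\log\ell-A\le\log|\mathcal I|-\sigma\le\log(128G)+3A.\qquad∎$$

### C.4 Proof of Theorem 8

The parameters satisfy $Ka\le1$, $\eta\le a/2$ and $\varepsilon\ge1/T$.

**Step 1: warm-up and localization.** In a warm-up round with true values $v^\star$, the purchase probability is at least
$$\frac{\mathbb E\,v^\star(S)}{1+v^\star([N])}=\frac KN\cdot\frac{v^\star([N])}{1+v^\star([N])}\ge\frac KN\Phi(v^\star).$$
The warm-up contains at most one purchase, so its expected regret is at most $N/K$.

The probability that the purchased item has true value below $e^{1-L}=1/(NT^2)$ is at most $1/T$. At a cost of $1$ in regret, we condition on a warm-up with $v_{\theta^\star}(x^\circ)\ge e^{1-L}$. Then $\theta^\star\in\Theta$. By Lemma 1(a), deleting items costs at most $Ke^{-L}\le1/T$ per round. From now on, $\Phi$ refers to the undeleted items.

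Let $\theta\in\Theta$ and $x\in\mathcal X^\circ$, and choose $\theta'\in\Theta$ with $v_{\theta'}(x)\ge e^{-L}$. The path
$$\phi(\theta),\ \psi(x^\circ),\ \phi(\theta'),\ \psi(x)$$
has three steps, each of length at most $\sqrt L$. Hence $\log v_\theta(x)\in[-9L,0]$.

The set $\Theta$ contains a vector $\theta$ of norm $B$, and $\mathcal X^\circ$ contains a neighborhood of $\theta/B$ in $\mathbb B$. So $\mathcal X^\circ$ spans $\mathbb R^d$. Lemma 5 therefore applies with $D=9L$ and $\Gamma=\tilde O(d^2)$. Invalid rounds contribute at most $1$ to the expected regret.

In Steps 2 and 3 we fix a valid round and drop its index. Expectations are over the draw of $S_t$. Write $\Delta(S)=\Phi(h)-R(S,h)$ and $\bar I=\mathbb E\,I(S_t)$. Every light item satisfies
$$0\le v_i^\star-h_i\le v_i^\star(1-e^{-w_i})\le v_i^\star w_i. \tag{8}$$

**Step 2: unanchored rounds.** All items are light and have $h_i<a$. Let $J=\{i:v_i^\star>2a\}$ and $\chi=\min\{1,v^\star(J)\}$. We claim that the expected regret of the round is at most
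$$5\varepsilon+2\chi+\frac{32aN}\varepsilon\bar I+2\sqrt{\bar I}. \tag{9}$$
This is trivial if $\chi=1$, so suppose $\chi<1$. Then $1+v^\star(S)\le4$ for every $S$.

Put $\delta_i=v_i^\star-h_i$ outside $J$ and $\delta_i=0$ on $J$. By (8), $\delta_i^2\le2av_i^\star w_i^2$. Lemma 1(a) and (5) give
$$\Phi(v^\star)-\Phi(h)\le\chi+\Phi(h+\delta)-\Phi(h)\le\chi+2\varepsilon+\frac{16aN}\varepsilon\mathbb E_qI(S).$$
Next, Lemma 1(a), (8), the Cauchy–Schwarz inequality and $v^\star(S\setminus J)\le2$ give
$$\Phi(h)-R(S,v^\star)\le\Delta(S)+\chi+\sqrt{2I(S)}.$$
We use this bound for $S\sim q$. For scouting we use $\Phi(h)-R(S,v^\star)\le\Phi(h)\le Ka$, which contributes at most $\gamma Ka\le\varepsilon$. Together with (4) and $\mathbb E_qI(S)\le2\bar I$, this proves (9).

It remains to bound $\chi$, which we may assume positive. Let $k\le K$ be the largest power of two with $\lambda:=kv^\star(J)/N\le1$. Either $k>K/2$ or $\lambda>1/2$, so $\lambda\ge K\chi/(2N)$.

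For a uniform $k$-subset $S$ of $[N]$, let $X=v^\star(S\cap J)$. Then $\mathbb EX=\lambda$ and $\mathbb EX^2\le\lambda+\lambda^2\le2\lambda$. Jensen's inequality under the size-biased law of $X$ gives
$$\mathbb E\frac X{(3+X)^2}\ge\frac\lambda{(3+\mathbb EX^2/\lambda)^2}\ge\frac\lambda{25}.$$
Items of $J$ are wide, since $\underline v_i<a<v_i^\star/2$. So the resulting scouting assortment has $I\ge(\log2)^2X/(3+X)^2$. The algorithm scouts with this $k$ with probability at least $\gamma/\log_2(2K)$. Hence
$$\chi\le105\log_2(2K)\frac N{K\gamma}\,\bar I\le105\log_2(2K)\Big(\frac{2N}K+\frac{aN}\varepsilon\Big)\bar I. \tag{10}$$

**Step 3: anchored rounds.** Light items now satisfy $v_i^\star\le\overline v_i<a$, and heavy items satisfy $v_i^\star\le h_i$. Put $\delta_i=v_i^\star-h_i$ for light items and $\delta_i=0$ for heavy items. Then
$$v^\star\le h+\delta,\qquad\delta_i^2\le av_i^\star w_i^2,\qquad1+v^\star(S)\le2(1+h(S)).$$
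Lemma 1(c) and (5) give $\Phi(v^\star)-\Phi(h)\le2\varepsilon+2aN\bar I/\varepsilon$.

Now let $z=\Phi(h)$. For an assortment $S$, let $W$ be the set of its wide heavy items, and let $U(S)=h(W)/(1+v^\star(S))$. Applying (1) to both $v^\star$ and $h$,
$$z-R(S,v^\star)=\frac{1+h(S)}{1+v^\star(S)}\Delta(S)+\sum_{i\in S}\frac{(h_i-v_i^\star)(r_i-z)}{1+v^\star(S)}.$$
Outside $W$ we have $h_i\le2v_i^\star$, so the first term is at most $2\Delta(S)+U(S)$. We split the sum into three parts.

- The items of $W$ contribute at most $U(S)$.
- The light items have total true value at most $1$. By (8) and Cauchy–Schwarz, they contribute at most $\sqrt{I(S)}$.
- The other heavy items satisfy $0\le h_i-v_i^\star\le2v_i^\star w_i$. By Cauchy–Schwarz and Lemma 1(b), they contribute at most $2\sqrt{I(S)}\sqrt{\sum_{i\in S}h_i(r_i-z)_+}\le2\sqrt{I(S)}$.

Since $z-R(S,v^\star)\le1$, we may truncate $U(S)$ at $1$. By (4), the expected regret of the round is at most
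$$6\varepsilon+\frac{2aN}\varepsilon\bar I+3\sqrt{\bar I}+2\,\mathbb E\min\{1,U(S_t)\}. \tag{11}$$

**Step 4: the total cost of optimism.** Write $W_t$ and $U_t$ for the realized quantities in Step 3. We show that on every sample path, summing over valid anchored rounds,
$$\sum_t\min\{1,U_t\}=O(\Gamma a^{-4}). \tag{12}$$

If $v_t^\star(W_t)>1$, the minimum in Lemma 5(c) equals $\mu^\star_{t,0}\ge1/(K+1)$. There are thus at most $9(K+1)\Gamma\le18\Gamma/a$ such rounds. Let $\mathcal T$ be the set of the other valid anchored rounds. Lemma 5(c) gives $\sum_{t\in\mathcal T}\mu_t^\star(W_t)\le9\Gamma$.

Fix $t\in\mathcal T$ and $\theta\in\mathcal C_t$. For $s\le t$ in $\mathcal T$, let
$$y_s=\mu^\star_{s,0}\sum_{i\in W_s}v_\theta(x_{s,i}).$$
Since $\theta\in\mathcal C_s$, we have $y_s\le U_s$. For the same reason, each item $i\in S_s\setminus W_s$ has $v_\theta(x_{s,i})\le a$ if it is light, and $v_\theta(x_{s,i})\le2v^\star_{s,i}$ if it is heavy. Hence $1+\sum_{i\in S_s\setminus W_s}v_\theta(x_{s,i})\le2/\mu^\star_{s,0}$, and
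$$\frac{\min\{1,y_s\}}3\le\frac{y_s}{2+y_s}\le\sum_{i\in W_s}\mu_{s,i}(\theta)\le2\mu_s^\star(W_s)+2H_s^2(\theta).$$
Sum over $s<t$ using Lemma 5(a), and bound the term $s=t$ by $1$. This gives
$$\sum_{s\in\mathcal T,\ s\le t}\min\{1,y_s\}\le54\Gamma+18\beta+1\le56\Gamma. \tag{13}$$

List the pairs $(s,i)$ with $s\in\mathcal T$ and $i\in W_s$ in order of time. To each pair attach its feature $x_{s,i}$, a parameter $\theta_{s,i}\in\mathcal C_s$ attaining $\overline v_{s,i}$, and the weight
$$\lambda_{s,i}=\frac{\mu^\star_{s,0}\,\overline v_{s,i}}{\max\{1,U_s\}}.$$
The weights of round $s$ sum to $\min\{1,U_s\}$. For $\theta\in\mathcal C_t$ and $s\le t$,
$$\sum_{i\in W_s}\lambda_{s,i}\frac{v_\theta(x_{s,i})}{\overline v_{s,i}}=\frac{y_s}{\max\{1,U_s\}}\le\min\{1,y_s\}.$$
By (13), the summation hypothesis of Lemma 7 holds with $G=56\Gamma$.

Heavy items have $\overline v_{s,i}\ge a-\eta\ge a/2$. Let $x^\dagger$ be the feature of an item that caused the first anchored round. The confidence sets are nested, so every $\theta_{s,i}$ gives $x^\dagger$ value at least $a/2$. Lemma 7 with $b=a/2$ now proves (12).

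**Step 5: summation.** Validity is determined before $S_t$ is drawn. So Lemma 5(b) gives $\mathbb E\sum_t\bar I_t\le2\Gamma$ over valid rounds, and hence $\mathbb E\sum_t\sqrt{\bar I_t}\le\sqrt{2\Gamma T}$. Combining Step 1 with (9)–(12),
$$\mathbf{Reg}=O\Big(\varepsilon T+\log(2K)\Big(\frac NK+\frac{aN}\varepsilon\Big)\Gamma+\sqrt{\Gamma T}+\Gamma a^{-4}\Big).$$
The regret bound follows from
$$\varepsilon T=\frac{aN\Gamma}\varepsilon=\sqrt{aN\Gamma T}=\tilde O\big(d^{10/9}(NT)^{4/9}\big),\qquad\Gamma a^{-4}=\tilde O\big(d^2K^4+d^{10/9}(NT)^{4/9}\big).$$

**Running time.** Testing membership in $\mathcal X^\circ$ means maximizing a linear function over a spherical cap, which has a closed form. Each $\hat{\mathcal L}_t$ requires convex minimization over $\Theta$ to accuracy $1$. Each rounded bound requires optimizing $\theta^\top x_{t,i}$ over $\mathcal C_t$ to accuracy of order $\eta$. Both sets are given by explicit convex constraints.

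Each log loss is $2$-Lipschitz in $\theta$. By (6) and Step 1, in a valid round $\mathcal C_t$ contains every $\theta$ with $\|\theta\|\le B$ and $\|\theta-\theta^\star\|\le1/(2T)$. It therefore contains a ball of radius $\min\{B,1/(4T)\}$. The ellipsoid method solves each program in $\mathrm{poly}(d,N,T,\log(2+B))$ operations. Lemma 6 covers the computation of $q_t$. ∎

### C.5 Proof of Theorem 10

**Part (a).** Put
$$\alpha=1/K,\qquad A=\log(NT),\qquad\Lambda_0=\sqrt{NT/K},\qquad m=\lceil\Lambda_0K/N\rceil.$$
Since $T\ge N/K$, we have $m\le2\Lambda_0K/N$. Take $mn$ unit vectors $u_{j,g}\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Define
$$\theta_{j,g}=\tfrac B{\sqrt2}(1,u_{j,g}),\qquad x_{\rm safe}=\tfrac{\sqrt2}B\big(\log\tfrac\alpha2,\,0\big),\qquad x_{j,g}=\tfrac{\sqrt2}B\big(\log\alpha-2A,\ 2Au_{j,g}\big).$$
For large $C$, the unit vectors exist and the features lie in $\mathbb B$.

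Give safe items the feature $x_{\rm safe}$, and give group $g$ in context $j$ the feature $x_{j,g}$. This is an $(m,\alpha,\alpha e^{-A})$-haystack in which all values are at most $1$. It has $\Lambda\ge\Lambda_0/3$, which is at least $32$ for large $C$. Lemma 3 finishes the proof.

**Part (b).** Take $\Theta=B\mathbb B$, $\mathcal X^\circ=\mathbb B$ and $D=2B+1$. The proof of Lemma 5 uses only differences of log-values, so it applies to the unshifted model.

In every round, draw $S_t$ from the distribution of Lemma 6 with $h=\underline v$. In a valid round $h\le v^\star\le1$. So $\delta=v^\star-h$ satisfies $\delta_i\le v_i^\star w_i$ and $\delta_i^2\le v_i^\star w_i^2$, and $1+v^\star(S)\le K+1$. By (4), (5) and Lemma 1(a), the expected regret of the round is at most
$$4\varepsilon+\frac{N(K+1)^2}{2\varepsilon}\bar I+\sqrt{K\bar I}.$$
Choose $\varepsilon=K\sqrt{N\Gamma/T}$ and sum as in Step 5. This gives $\mathbf{Reg}=O(K\sqrt{N\Gamma T})$, where $\sqrt\Gamma=O\big(d(1+B)\log((2+B)T)\big)$. The running time is bounded as in Appendix C.4. ∎
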